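# Convex Risk Minimisation Learns Every Noisy Halfspace: The Importance of Being Hinged

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric label noise (SLN) can reduce the linear minimiser of any convex potential to random guessing. The unhinged loss is immune to this noise, but its minimiser can be no better than random guessing on clean separable data. We show that convexity, SLN-robustness, accuracy and polynomial sample size are nonetheless compatible. Without looking at the data, we construct polynomially many randomised features on which a single minimisation of the hinge or exponential loss learns *every* halfspace on the Boolean cube, under *every* marginal, with no margin assumption. The minimiser is identical at all noise rates $\rho$ up to exponentially close to $1/2$. It is recovered exactly from $\mathrm{poly}/(1-2\rho)^2$ examples, and it also tolerates Massart noise. The proof shows that one convex risk minimisation can execute an adaptive statistical query algorithm. Among convex piecewise linear losses, our guarantee is attainable precisely by those whose odd part is nonlinear, which excludes the unhinged loss.

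## 1 Convex learning under label noise

Halfspaces can be learned in polynomial time when labels are flipped at random (Blum et al., 1998; Dunagan and Vempala, 2008). This remains so when the flip probability varies between instances (Diakonikolas et al., 2019; Chen et al., 2020). These algorithms alternate between fitting a classifier and transforming or filtering the data. The learners used in practice instead fix a convex loss and a linear function class, and minimise the average loss once. We ask whether a learner of the second kind can have the guarantees of the first.

The evidence has pointed to a negative answer. Long and Servedio (2010) showed that SLN defeats every convex potential over linear scorers, and Diakonikolas et al. (2019) proved a counterpart for Massart noise. Van Rooyen, Menon and Williamson (2015) described the resulting dilemma: non-convex losses are costly to optimise, while universal function classes are costly to estimate. Their unhinged loss is convex, and its minimiser is unaffected by SLN. However, Long and Servedio (2022) showed that this minimiser can have error $1/2$ on separable data, and asked how robustness might be combined with accuracy. Single convex programs are known to succeed given a large margin and a loss tuned to the noise rate (see Diakonikolas et al., 2023). Their sample bounds are polynomial in the inverse margin, which for general halfspaces is exponential in the dimension.

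We show that the answer is positive. There is a function class of polynomial dimension over which the ordinary hinge loss learns all halfspaces, with a minimiser unaffected by SLN (Proposition 1). The same holds for the exponential loss, which is a convex potential. The proof has three steps:

- A risk minimiser can run a program whose tests are chosen adaptively (Proposition 2).
- A statistical query learner can be rewritten as such a program, in a way that does not depend on the noise rate (Proposition 3).
- The tests available to the hinge loss suffice to learn halfspaces (Proposition 4).

If general convex objectives are allowed, the method applies to arbitrary efficient statistical query learners (Proposition 7). Finally, the unhinged, logistic and square losses cannot meet the same guarantee (Proposition 8).

Several ingredients are known. Linear programs can evaluate circuits (Dobkin et al., 1979). Gradient descent on specially designed *non-convex* networks can emulate learning algorithms (Abbe and Sandon, 2020; Abbe et al., 2021). Mansour et al. (2023) argued that the Long–Servedio example should be blamed on the function class. To our knowledge, it is new that the minimiser of a fixed *convex expected* loss can carry out an adaptive learner, and that one such minimisation learns general noisy halfspaces from polynomially many examples.

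## 2 Background and problem setup

### 2.1 Risks and label noise

Let $\mathcal X=\{1\}\times\{0,1\}^{d-1}$. Inputs of bounded bit length reduce to this case by binary expansion. For a distribution $D$ over $\mathcal X\times\{\pm1\}$, write $r(x)=\mathbb E[Y\mid X=x]$. We set $\operatorname{sign}0=1$.

For a margin loss $\ell(y,v)=\phi(yv)$, the risk of a scorer $s$ is $\mathbb L^D_\ell(s)=\mathbb E[\phi(Ys(X))]$. The zero-one risk $\mathbb L^D_{01}$ counts a zero score as half an error. A loss is *linear-odd* if $\phi(v)-\phi(-v)$ is linear in $v$ (Patrini et al., 2016).

The distribution $\mathrm{SLN}(D,\rho)$ flips each label independently with probability $\rho<1/2$. Throughout,
$$t=1-2\rho .$$
SLN leaves the marginal unchanged and multiplies $r$ by $t$.

We call $D$ a *halfspace with $\nu$-bounded noise* if some halfspace $h$ satisfies $r(x)h(x)\ge 1-2\nu$ on its support. This is Massart noise, and $\nu=0$ means that $D$ is linearly separable.

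### 2.2 Tagged linear classes

We allow the features of an example to be randomised, as in dropout. Each example receives an independent uniform *tag* $i\in\{1,\dots,m\}$, and $D^+$ denotes the tagged version of $D$. A feature map $\Phi=(\Phi_0,\dots,\Phi_N)$ defines the scorers
$$s_w(x,i)=\Phi_0(x,i)+\sum_{j=1}^N w_j\Phi_j(x,i),\qquad w\in[0,1]^N .$$
These are linear scorers with bounded weights and a fixed offset. All minimisation below is over $w\in[0,1]^N$.

## 3 A convex learner that is both SLN-robust and accurate

**Definition 1.** A loss is *suitable* if either $\phi(v)=e^{-v}$, or $\phi$ is convex and piecewise linear, with finitely many rational pieces, and is not linear-odd.

The hinge loss $\phi(v)=\max(0,1-v)$ is suitable. Our main result is the following.

**Proposition 1.** *Fix a suitable loss $\ell$. Given $d$, $\epsilon$, $\delta$ and $\Lambda$, and no data, one can sample a feature map $\Phi$ in time $\mathrm{poly}(d,1/\epsilon,1/\delta,\Lambda)$. The numbers $N$ and $m$, and a parameter $1/\tau$, are at most $\mathrm{poly}(d,1/\epsilon,1/\delta)$.*

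*Let $D$ be any halfspace with $\nu$-bounded noise, where $\nu\le 1/2-\epsilon$. With probability at least $1-\delta$ over $\Phi$, there is one $w^*\in\{0,1\}^N$ such that, for every $\rho$ with $t\ge2^{-\Lambda}$:*

**(a) Robustness.** *$w^*$ is the unique minimiser of the $\ell$-risk on $\mathrm{SLN}(D,\rho)^+$.*

**(b) Accuracy.** *$\mathbb L^{D^+}_{01}(s_{w^*})\le\nu+\epsilon$.*

**(c) Stability.** *$w^*$ is the unique minimiser on every distribution within total variation distance $\tau t$ of $\mathrm{SLN}(D,\rho)^+$. With probability at least $1-\zeta$, it is also the unique empirical minimiser on a sample of size*
$$n\ge \frac{2\log(2N/\zeta)}{\tau^2t^2},$$
*even if an adversary then replaces a fraction $\tau t$ of the sample.*

Taking $\nu=0$ gives clean error at most $\epsilon$ under SLN of unknown rate. Taking $\rho=0$ gives error $\nu+\epsilon$ under Massart noise. For the hinge loss, empirical risk minimisation is a linear program of polynomial size, so the learner runs in polynomial time.

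Part (a) gives the SLN-robustness of van Rooyen et al. (2015) on noisy halfspaces, for the stated range of $\rho$. In fact it gives equality of the weight vectors, and not just of their risks.

There is no conflict with Long and Servedio (2010). Their adversary places mass freely in feature space. Ours controls the distribution of instances, but not that of the tags.

## 4 Risk minimisation can run a program

### 4.1 Programs of adaptive tests

**Definition 2.** A *program* computes bits $z_1,z_2,\dots$ in order. Test $j$ consists of:

- an exponent $e_j\in\{0,1\}$;
- rational coefficients $c_{jk}$ with $\sum_k|c_{jk}|\le1$;
- integer polynomials $P_{jk}(x,z)$, of degree at most $8$ in $x$ and affine in $z_1,\dots,z_{j-1}$.

On a distribution $D$, the test sets
$$z_j=\mathbf 1[V_j>0],\qquad V_j=\mathbb E_D\Big[Y^{e_j}\sum_kc_{jk}\operatorname{sign}P_{jk}(X,z)\Big].\tag{1}$$
The output is the classifier $\operatorname{sign}P_0(x,z)$, for one further polynomial of the same kind. The program is *$\kappa$-decisive* on $D$ if $|V_j|\ge\kappa$ for all $j$. Its *size* is its description length.

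SLN multiplies $V_j$ by $t^{e_j}>0$, so it does not alter the run of a program. Programs can also evaluate Boolean circuits: the test with $e_j=0$ and the single polynomial $3-2z_a-2z_b$ is a NAND gate.

### 4.2 The hinge evaluates a test

Consider one term $c\,y^e\operatorname{sign}P$ of test $j$. Give it four tags, indexed by $\sigma\in\{\pm1\}$ and a further sign, with scores
$$\sigma\Big(1\pm A_j\big(P(x,w)-\sigma^e c\,w_j\big)\Big).$$
These are affine in $w$. For small $A_j>0$, their hinge losses on the label $y$ sum to
$$4+A_j\,\big|P(x,w)-y^ec\,w_j\big| .$$
When $|P|\ge2$, the derivative in $w_j$ is $-A_jc\,y^e\operatorname{sign}P$. The risk therefore pushes $w_j$ to the end of $[0,1]$ prescribed by (1). If $A_1\gg A_2\gg\cdots$, later tests are too weak to disturb earlier ones.

**Proposition 2.** *Fix a suitable loss. From a program of size $S$ and parameters $\kappa,\epsilon,\Lambda$, one can compute a feature map in time $\mathrm{poly}(S,1/\kappa,1/\epsilon,\Lambda)$, with $N,m,1/\tau\le\mathrm{poly}(S,1/\kappa,1/\epsilon)$, that has the following property.*

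*For every $D$ on which the program is $\kappa$-decisive, some $w^*\in\{0,1\}^N$ satisfies (a) and (c) of Proposition 1 for all $t\ge 2^{-\Lambda}$. On all but an $\epsilon$ fraction of the tags, $s_{w^*}$ is nonzero and its sign is the program's output on $D$.*

## 5 Query learners can be made independent of the noise rate

We use a restricted form of the statistical query model of Kearns (1998).

**Definition 3.** A *threshold query learner* with tolerance $\alpha\in(0,1)$ is a deterministic algorithm with the following access to $D$. It submits $e\in\{0,1\}$ and an integer polynomial $P$ of degree at most $8$, and receives a number within $\alpha$ of $\mathbb E_D[Y^e\operatorname{sign}P(X)]$. It outputs another such polynomial $P_0$. Its *guarantee* $g(D)$ is the least value of $\mathbb E_D[Y\operatorname{sign}P_0(X)]$ over all valid sequences of answers.

A program cannot compare a labelled expectation with a constant. It can, however, compare two labelled expectations. We therefore find one reference function that is correlated with the label, and measure all other correlations as multiples of its correlation.

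**Proposition 3.** *Given a threshold query learner with running time $B$ and tolerance $\alpha$, and given $\delta$, one can sample a program in time $\mathrm{poly}(B,1/\alpha,1/\delta)$ such that the following holds for some $\kappa\ge1/\mathrm{poly}(B,1/\alpha,1/\delta)$.*

*For every $D$ with $g(D)>\alpha$, with probability at least $1-\delta$, the program is $\kappa$-decisive on $D$ and its output $f$ satisfies $\mathbb E_D[Yf(X)]\ge g(D)-\alpha$.*

The reference function comes from answering all labelled queries with zero. This is a standard device in statistical query lower bounds (Bshouty and Feldman, 2002; Daniely and Feldman, 2019). Decisiveness comes from random thresholds, as in replicable learning (Impagliazzo et al., 2022).

## 6 Threshold queries suffice for halfspaces

A learner that conditions on a growing list of filters need not have queries of bounded degree. We use one that stores its progress in a single matrix.

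**Proposition 4.** *There is a threshold query learner, with running time and inverse tolerance $\mathrm{poly}(d,1/\epsilon)$, that outputs a halfspace of error at most $\nu+\epsilon$ on every halfspace with $\nu$-bounded noise, $\nu\le1/2$. It is not given $\nu$.*

The inner loop is the reweighted perceptron of Chandrasekaran et al. (2024); see also Diakonikolas and Zarifis (2024). We show that whenever it fails, it reveals a direction nearly orthogonal to every separator. The outer loop rescales along that direction, in the manner of Dunagan and Vempala (2008). The error bound is known (Diakonikolas et al., 2019; Chen et al., 2020). What we need in addition is the form of the queries.

Propositions 2, 3 and 4 together give Proposition 1.

## 7 Variants of the learner

### 7.1 One function class serves all distributions

In Proposition 1, the draws of $\Phi$ that fail may depend on $D$. For accuracy, this dependence can be removed.

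**Proposition 5.** *Fix a suitable loss and $d,\epsilon,\Lambda$. There is a single feature map, with $N,m,1/\tau\le\mathrm{poly}(d,1/\epsilon)$, such that the following holds. For every $D$ and $\rho$ as in Proposition 1, and in each setting of its parts (a) and (c), every minimiser has zero-one risk at most $\nu+5\epsilon$ on $D^+$.*

### 7.2 Tags are unnecessary without heavy instances

**Proposition 6.** *In Proposition 1, fix $t_0\ge2^{-\Lambda}$ and suppose that every instance has probability at most $\delta(\tau t_0)^2/(2N+1)$. Let $\chi:\mathcal X\to\{1,\dots,m\}$ be a pairwise independent uniform hash function. With probability at least $1-2\delta$, the conclusions hold for the untagged scorers $x\mapsto s_w(x,\chi(x))$ and all $t\ge t_0$, with $\epsilon+\tau$ in place of $\epsilon$ in (b).*

### 7.3 Convex risks emulate general statistical query learners

The restriction to polynomial thresholds comes only from insisting on a margin loss over linear scorers. Define a *circuit query learner* as in Definition 3, with arbitrary $\pm1$-valued circuits in place of $\operatorname{sign}P$ and $\operatorname{sign}P_0$. This captures every Boolean statistical query $q$, since
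$$q(x,y)=\tfrac12\big(q(x,1)+q(x,-1)\big)+\tfrac y2\big(q(x,1)-q(x,-1)\big).$$

**Proposition 7.** *Given a circuit query learner with running time $B$ and tolerance $\alpha$, and given $\delta$ and $\Lambda$, one can sample in polynomial time a polynomial-time function $F(w;x,y)$ that is convex in $w\in[0,1]^N$. Here $N,1/\tau\le\mathrm{poly}(B,1/\alpha,1/\delta)$.*

*For every $D$ with $g(D)>\alpha$, with probability at least $1-\delta$, parts (a) and (c) of Proposition 1 hold without tags for the risk $\mathbb E\,F(w;X,Y)$. The minimiser $w^*$ contains the description of a classifier $f$ with $\mathbb E_D[Yf(X)]\ge g(D)-\alpha$.*

## 8 The hinge cannot be removed

The unhinged, logistic and square losses are linear-odd. Their risks depend on the labels only through the mean map $\mathbb E[Y\Phi]$, so they cannot ask adaptive questions about the labels. The argument of Daniely and Feldman (2019) against non-adaptive queries then gives the following.

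**Proposition 8.** *There is $c_0>0$ such that the following holds for large $d$. Take a convex margin loss and any random feature map with $\lceil (N+1)/\tau\rceil\le2^{c_0d}$, where $0<\tau\le1$. Suppose that the loss is linear-odd, or that $\Phi_0=0$.*

*Then for every $\rho$ there is a separable $D$ such that, with probability at least $0.45$ over $\Phi$, some distribution within total variation distance $\tau t$ of $\mathrm{SLN}(D,\rho)^+$ has a minimiser of zero-one risk at least $1/2$ on $D^+$.*

Thus the offset is needed. Moreover, **a convex piecewise linear loss with rational pieces admits the guarantee of Proposition 1 if and only if it is not linear-odd**. The negative direction uses the perturbations allowed in part (c). It makes no claim about unperturbed samples.

## 9 Conclusion and future work

A single hinge or exponential risk minimisation over polynomially many features can learn every noisy halfspace, with a minimiser that does not depend on the rate of symmetric noise. Convexity therefore does not force a choice between robustness, accuracy and polynomial sample size.

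The construction is not a practical method. Its features encode an algorithm, and their magnitudes vary over an exponential range. The guarantee concerns the exact minimiser, which linear programming finds for the hinge loss, and not an arbitrary point of small excess risk. It remains open whether more natural features suffice, whether tags can be avoided for all marginals, and which other smooth losses can replace the exponential.

---

## A Proofs of results in main body

We prove Propositions 2–4 first, since Proposition 1 follows from them.

### Proof of Proposition 2

Replace every polynomial $P$ by $4P+2$. This preserves signs at Boolean points, so we may assume that $2\le|P|\le2^b$ there, with $b\le\mathrm{poly}(S)$. Let $z$ be the run on $D$. All derivatives $\partial_i$ below are with respect to $w_i$, at $w=z$.

We give test $j$ a *layer* of tags, whose scores are affine in $w_1,\dots,w_j$, and a scale $A_j>0$. Let $m_0$ be the total number of these tags. We arrange that every loss in the layer is differentiable at $z$, and that the following hold for constants $C,c>0$ depending only on $\ell$.

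**(i)** For each example and each tag in layer $j$, the loss has $|\partial_j|\le CA_j$, and $|\partial_i|\le EA_j$ for $i<j$. Here $E\ge1$ has polynomial bit length and does not depend on the scales.

**(ii)** Sum $\partial_j$ over the tags of layer $j$, and take the expectation under $\mathrm{SLN}(D,\rho)$. The result has the sign of $-V_j$ and magnitude at least $c\kappa tA_j$.

*Piecewise linear losses.* The derivative of $\phi(v)-\phi(-v)$ jumps at $v_0$ by $\beta-\beta'$, where $\beta$ and $\beta'$ are the jumps of $\phi'$ at $v_0$ and $-v_0$. As $\phi$ is convex and not linear-odd, we may choose $v_0$ with $\beta>\beta'\ge0$. Give each term $(j,k)$ the four scores
$$\sigma\Big(v_0\pm A_j\big(P_{jk}(x,w)-\sigma^{e_j}c_{jk}w_j\big)\Big),\qquad\sigma\in\{\pm1\}.$$
Take the scales small enough that, near $z$, these scores reach no kink other than $\pm v_0$. At $z$ they differ from $\pm v_0$, because $|P_{jk}|\ge2$. This gives differentiability and (i).

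Near $z$, the four losses sum to a constant plus
$$A_j\beta\,|P_{jk}-y^{e_j}c_{jk}w_j|+A_j\beta'\,|P_{jk}-(-y)^{e_j}c_{jk}w_j|.$$
The derivative in $w_j$ is
$$-A_j\big(\beta+(-1)^{e_j}\beta'\big)\,y^{e_j}c_{jk}\operatorname{sign}P_{jk}.$$
Summing over $k$ and taking expectations gives $-A_j(\beta+(-1)^{e_j}\beta')\,t^{e_j}V_j$. So (ii) holds with $c=\beta-\beta'$.

*The exponential loss.* First extend the program. After each original test, add tests that compute the products of its bit with all earlier original bits. The product $z_az_{a'}$ is computed by $P=2z_a+2z_{a'}-3$, with $e=0$ and $|V|=1$. From now on, $z$ denotes the extended run.

For each polynomial $P$ in a test, we claim that there is an expansion
$$\Big|\sum_l\mu_l\,e^{-Q_l(x,z)}-\operatorname{sign}P(x,z)\Big|\le\kappa/2\tag{2}$$
with polynomially many terms. Here $|\mu_l|\le1$, and each $Q_l$ is affine in the earlier bits and nonnegative on every run.

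For an original test, Lemma 10 supplies $Q_l$ that are quadratic in $P$. The product bits make them affine. For a product test, $P\in\{-3,-1,1\}$, and we use $2e^{-R(1-P)}-1$ with $R=\lceil 2/\kappa\rceil$, writing the first term as a sum of two. This proves the claim.

Give each $(j,k,l,\sigma)$ a tag with score
$$-\sigma\Big(a_j-Q_l(x,w)-\lambda\sigma^{e_j}c_{jk}\mu_lw_j\Big),\qquad \lambda=\frac{2^{-\Lambda}\kappa}{12m_0}.$$
Here $a_j\ge E_0+1/\lambda$ is an integer, and $E_0\ge1$ bounds all the $Q_l$ at Boolean points. Put $A_j=\lambda e^{a_j}$.

- If $y=\sigma$, then $\partial_j$ is within $2\lambda A_j$ of $-A_jy^{e_j}c_{jk}\mu_le^{-Q_l}$.
- If $y=-\sigma$, then $|\partial_j|\le A_je^{-2a_j+E_0+1}\le\lambda A_j$.

In both cases the loss is at most $e^{a_j+1}$, which gives (i). By (2), the expectation in (ii) is within $2\lambda m_0A_j\le\kappa tA_j/6$ of $-A_jt^{e_j}V_j'$, where $|V_j'-V_j|\le\kappa/2$. So (ii) holds with $c=1/3$.

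*Assembling the layers.* Let $N$ be the number of tests and $m=\lceil1/\epsilon\rceil m_0$. Choose decreasing scales with
$$A_{j+1}\le\frac{2^{-\Lambda}c\kappa}{4mE}A_j,\qquad 1\le j\le N .$$
In the first case we start from a small $A_1$, and in the second we start from $a_{N+1}$.

The remaining $m-m_0$ tags have score $aP_0(x,w)$. We take $a>0$ so small that their losses are differentiable at $z$, with all partial derivatives at most $A_{N+1}$ in magnitude. Every coefficient of $\Phi$ has polynomial bit length, and none depends on $D$.

Let $G_j$ be $\partial_j/A_j$ on examples whose tag lies in layer $j$, and zero on all other examples. Then $|G_j|\le C$. Earlier layers do not involve $w_j$, so on every example
$$|\partial_j/A_j-G_j|\le EA_{j+1}/A_j\le\frac{c\kappa t}{4m}.$$
By (ii), the mean of $G_j$ under $\mathrm{SLN}(D,\rho)^+$ has the sign of $-V_j$ and magnitude at least $c\kappa t/m$.

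Set $\tau=c\kappa/(16Cm)$. Consider any distribution $D'$ with
$$\big|\mathbb E_{D'}G_j-\mathbb E_{\mathrm{SLN}(D,\rho)^+}G_j\big|\le8C\tau t=\frac{c\kappa t}{2m}\qquad\text{for all }j.\tag{3}$$
Its risk has $\partial_j<0$ wherever $z_j=1$, and $\partial_j>0$ wherever $z_j=0$. By convexity, for every $w\ne z$ in $[0,1]^N$,
$$\mathbb L^{D'}_\ell(s_w)\ge\mathbb L^{D'}_\ell(s_z)+\big\langle\nabla\mathbb L^{D'}_\ell(s_z),\,w-z\big\rangle>\mathbb L^{D'}_\ell(s_z).$$

This proves (a), with $w^*=z$. A change of $\tau t$ in total variation moves each mean by at most $2C\tau t$. By Hoeffding's inequality, sampling moves all the means by at most $C\tau t$, except with probability $2Ne^{-n\tau^2t^2/2}$. Hence (3) holds in both settings of (c). ∎

### Proof of Proposition 3

We implement all deterministic computation by NAND tests. A polynomial whose coefficients are stored in binary among earlier bits is affine in those bits, so it may appear in a later test.

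We cut off every simulation of the learner after $B$ steps, with a constant default output. We may assume that the learner queries exactly $J-1$ polynomials, each with both values of $e$. Put
$$K_0=\lceil2/\delta\rceil,\qquad \mu_0=\frac{\alpha}{2JK_0}.$$

*Measuring a ratio.* Let $a=\mathbb E[Y^e\operatorname{sign}P]$ and $b=\mathbb E[Y^e\psi]$. Here $\psi$ is a combination of signs of polynomials, with coefficients of total absolute value at most $1$. Suppose that $|b|\ge\mu_0$ and that the sign of $b$ is known.

Take a grid of spacing $\alpha/8$ in $[-2/\mu_0,2/\mu_0]$. Add to each grid point an independent uniform element of $\{i\alpha/(8K):1\le i\le K\}$, where $K$ is fixed below. For each resulting $\theta$, include the test with value
$$\tfrac{\mu_0}{4}(a-\theta b).$$
Its coefficients have total absolute value at most $1$. The outcomes of these tests determine $a/b$ to within $\alpha/4$, without knowledge of the random shifts.

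Given all earlier randomness, at most one of the $K$ shifts for a test gives $|a-\theta b|<\alpha\mu_0/(16K)$. So the test has value at least $\kappa=\alpha\mu_0^2/(64K)$ in magnitude, except with probability $1/K$.

Unlabelled queries are answered in this way with $\psi=1$.

*Stage 1: a reference function.* Run the learner, measuring its unlabelled queries and answering its labelled queries with $0$. Let $P_1,\dots,P_J$ be the queried polynomials together with the output.

Some $k$ has $|\mathbb E[Y\operatorname{sign}P_k]|>\alpha$. Otherwise all answers were valid and the output has correlation at most $\alpha$, contradicting $g(D)>\alpha$.

Let $\xi_1,\dots,\xi_J$ be independent and uniform on $\{i/(JK_0):1\le i\le K_0\}$, drawn when the program is sampled. Set
$$\psi=\sum_k\xi_k\operatorname{sign}P_k,\qquad\mu=\mathbb E[Y\psi].$$
Condition on the preceding simulation and on every coefficient except $\xi_k$. The possible values of $\mu$ are then more than $2\mu_0$ apart. So $|\mu|\ge\mu_0$, except with probability $1/K_0\le\delta/2$. One test, of value $\mu$, finds its sign.

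*Stage 2: guessing the scale.* For each $\hat\mu$ in a grid of spacing $\alpha\mu_0/4$ in $[-1,1]$, run the learner again. Answer a labelled query of true value $a$ with $\hat\mu$ times the measured ratio $a/\mu$, rounded to within $\alpha/4$. For the guess nearest to $\mu$, the error is at most
$$|\hat\mu|\frac\alpha4+\frac{|\hat\mu-\mu|}{\mu_0}+\frac\alpha4<\alpha .$$
The output of that run therefore has correlation at least $g(D)$.

*Stage 3: selection.* Measure $\mathbb E[Yf]/|\mu|$ for each output $f$ of Stage 2, and return the one with the largest measurement. This loses at most $\alpha|\mu|/2\le\alpha$ in correlation.

The number $N'$ of shifted tests is polynomial and does not depend on $K$. Take $K=\lceil2N'/\delta\rceil$ and apply a union bound. ∎

### Proof of Proposition 4

We obtain error $\nu+2\epsilon$, which suffices after halving $\epsilon$. Let $h$ be the target halfspace.

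There is an integer vector $u$ of norm $2^{O(d\log d)}$ with $h(x)\langle u,x\rangle\ge1$ on $\mathcal X$ (Muroga et al., 1961). Let $U$ have columns $2u+\mathbf e_i$ for $1\le i\le d$, where the $\mathbf e_i$ are the standard basis vectors. Each column strictly separates $\mathcal X$ according to $h$, and has norm at most $2^b$ with $b=O(d\log d)$. Also $\det U=1+2\sum_iu_i$ is odd, so $|\det U|\ge1$.

*The algorithm.* Put $\gamma=1/(20d^2)$, $G=3/\gamma$ and $H=\lceil2G/\epsilon\rceil$. For each multiple $\beta$ of $\epsilon$ in $[0,1]$, start from $A=I$ and perform $2bd+1$ phases.

In a phase, let $\bar x=Ax/2^j$, where the integer $j=j(x)$ is chosen so that $1/2<\|\bar x\|\le1$. Start from $v_1=0$. For $k=1,\dots,H^2$, define
$$h_k(x)=\operatorname{sign}\langle v_k,Ax\rangle,\qquad
\lambda_k(x)=\frac{\beta-r(x)h_k(x)}{|\langle v_k,\bar x\rangle|+\gamma},\qquad
g_k=\mathbb E[\lambda_kh_k\bar X].$$
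Obtain $\hat g_k$ with $\|\hat g_k-g_k\|\le\epsilon/(4H)$, and set $v_{k+1}=v_k-\hat g_k/(GH)$.

Then estimate each row of
$$\Sigma=\operatorname{avg}_k\ \mathbb E\Big[\lambda_k\frac{\bar X\bar X^{\top}}{\|\bar X\|^2}\Big]$$
to Euclidean accuracy $\epsilon/2$. Let $p$ be the longest estimated row, and $\Pi$ the orthogonal projection onto its span. Replace $A$ by $(I-\Pi/2)A$.

At the end, estimate $\mathbb E[Yh_k]$ to within $\epsilon/2$ for all classifiers produced, and return the best.

*Complexity.* The singular values of $A$ stay in $[2^{-2bd-1},1]$, so $j(x)$ takes polynomially many values. Fixing $j(x)$ and $h_k(x)$ imposes two quadratic inequalities and one linear inequality. On each such region, $\bar x$ and $|\langle v_k,\bar x\rangle|$ are linear in $x$. Since $r(x)=\mathbb E[Y\mid X=x]$, Lemma 9 supplies all the estimates. We round estimates to a fixed grid of inverse polynomial spacing. All bit lengths, including that of the product $A$, are then polynomial.

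*Correctness.* Take $\beta$ with $1-2\nu-\epsilon\le\beta\le1-2\nu$. Suppose that throughout some phase
$$\beta-\mathbb E[Yh_k]\ge2\epsilon\quad\text{for all }k.\tag{4}$$
Let $v$ be any unit vector with $h(x)\langle v,Ax\rangle>0$ on $\mathcal X$.

We have $\|\hat g_k\|\le G$ and $\|v_k\|\le H$. Expanding $\|v_{k+1}-v\|^2$ and telescoping gives
$$\operatorname{avg}_k\langle\hat g_k,v_k-v\rangle\le G/H\le\epsilon/2 .$$
Including the estimation error,
$$\operatorname{avg}_k\langle g_k,v_k-v\rangle\le\epsilon.\tag{5}$$

Since $rh\ge\beta\ge0$, we have $\lambda_k\le0$ where $h_k=h$, and $\lambda_k\ge0$ where $h_k=-h$. Hence $\lambda_kh_kh=-|\lambda_k|$, and
$$-\langle g_k,v\rangle=\mathbb E\big[|\lambda_k|\,|\langle v,\bar X\rangle|\big],\qquad
\langle g_k,v_k\rangle=\beta-\mathbb E[Yh_k]-\gamma\,\mathbb E\lambda_k .$$
Write $T=\operatorname{tr}\Sigma=\operatorname{avg}_k\mathbb E\lambda_k$. Substituting into (5) and using (4),
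$$\operatorname{avg}_k\mathbb E\big[|\lambda_k|\,|\langle v,\bar X\rangle|\big]\le\gamma T-\epsilon .$$
It follows that $\gamma T\ge\epsilon$ and $\|\Sigma v\|\le2\gamma T$.

Some diagonal entry of $\Sigma$ is at least $T/d$, and each row is estimated to within $\gamma T/2$. Thus $\|p\|\ge T/(2d)$ and $|\langle p,v\rangle|\le3\gamma T$. Therefore
$$\|\Pi v\|\le6\gamma d=0.3/d.$$

This applies to every normalised column of $A^{-\top}U$. The update multiplies that matrix on the left by $I+\Pi$. Its determinant doubles, while the product of its column norms grows by a factor of at most $(1+0.27/d^2)^{d/2}<\sqrt2$.

If (4) holds in each of the first $J$ phases, Hadamard's inequality gives $2^J\le2^{bd}2^{J/2}$, so $J\le2bd$. Hence (4) fails in some phase, and some classifier has $\mathbb E[Yh_k]>\beta-2\epsilon$. The returned classifier has correlation at least $1-2\nu-4\epsilon$, that is, error at most $\nu+2\epsilon$. ∎

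### Proof of Proposition 1

Apply Proposition 4 with accuracy $\epsilon/4$ and tolerance $\alpha\le\epsilon/4$. Then
$$g(D)\ge1-2\nu-\epsilon/2>\alpha .$$
With probability at least $1-\delta$, Proposition 3 gives a decisive program whose output has error at most $\nu+3\epsilon/8$. Apply Proposition 2 with tag fraction $\epsilon/2$. ∎

### Proof of Proposition 5

Use the random program from the preceding proof with $\delta=\epsilon$, and assume $\kappa\le\epsilon$. Define the distance between two distributions as the largest difference between their values on a threshold query.

Signs of polynomials of degree at most $8$ have VC dimension at most $d^8$. By the VC inequality, every distribution is within $\kappa/8$ of the empirical distribution of some sample of size $n_0=\mathrm{poly}(d,1/\kappa)$.

Group the distributions covered by Proposition 1 according to such a sample. There are at most $2^{dn_0}$ groups, each of diameter at most $\kappa/4$. From each group, choose a representative whose noise bound is within $\epsilon$ of the infimum in that group.

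Draw $n_1=\lceil dn_0/\epsilon^2\rceil$ independent programs. By Hoeffding's inequality and a union bound, there is a draw in which at most a $2\epsilon$ fraction of them fail on each representative. A program that succeeds on a representative has the same run throughout its group, and is $\kappa/2$-decisive there.

Compile each program with parameter $\kappa/2$, giving it its own weights and an equal share of the tags. The risk is then a sum of functions of disjoint blocks of weights. The proof of Proposition 2 applies to each successful block, with $\tau$ divided by $n_1$. The output of such a block has error at most $\nu+\epsilon+3\epsilon/8+\kappa/8$ on $D$. The test tags add at most $\epsilon/2$, and the failed blocks at most $2\epsilon$. ∎

### Proof of Proposition 6

Fix a successful $\Phi$. In the proof of Proposition 2, write
$$G_j=G_j^0(x,i)+y\,G_j^1(x,i),$$
where both terms are bounded by $C$. Consider the $2N$ means of $G_j^0(X,\chi(X))/C$ and $r(X)G_j^1(X,\chi(X))/C$, together with the zero-one risk of the hashed scorer at $w^*$.

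Over the choice of $\chi$, each of these has its tagged value as expectation. By pairwise independence, its variance is at most $\max_x\mathbb P(X=x)$. Chebyshev's inequality shows that all $2N+1$ quantities are within $\tau t_0$ of their tagged values, with probability at least $1-\delta$.

For every $t\ge t_0$, hashing thus uses at most $2C\tau t$ of the allowance in (3). Sampling and corruption use at most $3C\tau t$ more. ∎

### Proof of Proposition 7

The proof of Proposition 3 applies with a universal circuit $q_{jk}(x,z)\in\{\pm1\}$ in place of $\operatorname{sign}P_{jk}(x,z)$.

Write each such circuit with AND and NOT gates. To each wire attach two convex functions $(a^+,a^-)$ of $w$, which at Boolean points are the indicators that the wire is true and that it is false:

- An input $u$ gets $(u,1-u)$.
- A NOT gate swaps the two functions.
- An AND gate gets $\big(\max(a_1^++a_2^+-1,\,0),\ \max(a_1^-,a_2^-)\big)$.

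These functions are computable in polynomial time, and their subgradients are at most exponential in the circuit size. Let $a_{jk}^\pm$ be the functions on the output wire of $q_{jk}$. They involve only $w_1,\dots,w_{j-1}$. Define
$$F(w;x,y)=\sum_{j,k}A_j\Big[\big(4a^+_{jk}-2-y^{e_j}c_{jk}w_j\big)_++\big(4a^-_{jk}-2+y^{e_j}c_{jk}w_j\big)_+\Big].$$
This is convex in $w$.

At $w=z$, one argument in each bracket is strictly positive and the other is strictly negative. The bracket therefore has a subgradient whose $j$th coordinate is $-y^{e_j}c_{jk}q_{jk}(x,z)$. Its earlier coordinates are at most exponential, and its later ones vanish.

Summing over $k$ gives (i) and (ii) with $C=c=1$. The assembly step of Proposition 2 now applies with $m=1$, with subgradients in place of gradients, and with $G_j=-y^{e_j}\sum_kc_{jk}q_{jk}(x,z)$. ∎

### Proof of Proposition 8

We use the following published fact.

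> There is $c_0>0$ such that, for large $d$ and any random list of $K\le2^{c_0d}$ functions $\mathcal X\to[-1,1]$, there are a halfspace $h$ and a marginal $M$ for which, with probability at least $0.9$, every $f$ in the list has $|\mathbb E_M[hf]|<1/K$.

It combines two results stated in Daniely and Feldman (2019, Sections 2 and 3.1). A list violating it would bound the margin complexity of halfspaces by $20K^{3/2}$ (Feldman, 2008; Kallweit and Simon, 2011). That margin complexity is $2^{\Omega(d)}$ (Goldmann et al., 1992; Sherstov, 2008).

Average $\Phi_0,\dots,\Phi_N$ over the tag. Let $W$ be the span of the averages, of dimension $n\le N+1$. Choose points $x^1,\dots,x^n$ that maximise the absolute determinant of the evaluations of a basis of $W$. By Cramer's rule, $W$ has a basis $f_1,\dots,f_n$ with $f_i(x^k)=\mathbf 1[i=k]$ and $|f_i|\le1$.

Apply the fact to this basis, padded with zeros to length $K=\lceil(N+1)/\tau\rceil$. Let $D_h$ and $D_{-h}$ have marginal $M$ and labels $h$ and $-h$.

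On the event of probability $0.9$, modify $\mathrm{SLN}(D_h,\rho)^+$ as follows. For each $i$, add mass $t|\mathbb E_M[hf_i]|$ at $x^i$, with a uniform tag and with label $-\operatorname{sign}\mathbb E_M[hf_i]$. Then normalise. The added mass is less than $\tau t$, and the new distribution has $\mathbb E[Ys_w]=0$ for every $w$. Flipping all its labels gives a distribution within $\tau t$ of $\mathrm{SLN}(D_{-h},\rho)^+$.

These two distributions have a common minimiser. If the loss is linear-odd, their risks are the same function of $w$. If $\Phi_0=0$, then $w=0$ minimises both, by Jensen's inequality.

The zero-one risks of this minimiser on $D_h^+$ and $D_{-h}^+$ sum to $1$. So for one of $D_h$ and $D_{-h}$, the risk is at least $1/2$ with probability at least $0.45$. ∎

### A.1 Additional helper lemmas

**Lemma 9.** *Let $R\subseteq\mathcal X$ be defined by two quadratic inequalities and one linear inequality. Let $a,b$ be polynomials of degree at most $3$, with $b>0$ and $|a/b|\le K$ on $R$. Suppose all coefficients are rational, and let $0<\xi\le K$. Then $\mathbb E[Y^e\mathbf 1_R\,a/b]$ can be estimated to within $\xi$ from $O(K/\xi)$ threshold queries of tolerance $\xi/(6K)$.*

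*Proof.* Put $n=\lceil4K/\xi\rceil$ and $u_i=-K+2Ki/n$. On $R$, the ratio $a/b$ is within $\xi/2$ of
$$-K+\frac{2K}n\sum_{i=1}^n\mathbf 1[a-u_ib\ge0].$$
Every inequality involved, strict or not, can be written as $P>0$ for an integer polynomial $P$ of no larger degree that does not vanish on $\mathcal X$.

The indicator of a conjunction of such inequalities is $\prod(1+\operatorname{sign}P)/2$. This is an average of signs of products, each of degree at most $2+2+1+3=8$. The resulting coefficients have total absolute value at most $3K$, so the query errors contribute at most $\xi/2$. ∎

**Lemma 10.** *Given an integer $b\ge1$ and $\xi\in(0,1)$, one can compute in time $\mathrm{poly}(b,1/\xi)$ rationals $\mu_l\in[-1,1]$ and nonnegative rational quadratics $Q_l$ such that*
$$\Big|\sum_l\mu_le^{-Q_l(u)}-\operatorname{sign}u\Big|\le\xi\qquad\text{whenever }1\le|u|\le2^b.$$

*Proof.* Let $R$ be a large integer, $q=1+R^{-2}$, and $\omega=\ln q\in[1/(2R^2),1/R^2]$. For integers $|l|\le2R^2(b+1)$, put
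$$Q_l(u)=R^2(uq^{-l}-1)^2 .$$
If $u<0$, each $e^{-Q_l(u)}$ is at most $e^{-R^2}$.

If $1\le u\le2^b$, then $e^{-Q_l(u)}=\psi(\ln u-l\omega)$, where $\psi(s)=\exp(-R^2(e^s-1)^2)$. These arguments form a grid of spacing $\omega$ that covers $[-1,1]$. The terms with $|s|>1$ are each at most $e^{-R^2/3}$. Since $\psi$ is unimodal with maximum $1$, the other terms sum to within $2$ of $I/\omega$, where
$$I=\int_{-1}^1\psi\ge\frac1{eR}.$$

Set $\mu=\omega/I\le e/R$. Then $\mu\sum_le^{-Q_l(u)}$ differs from $\mathbf 1[u>0]$ by at most
$$\frac eR\Big(2+\big(4R^2(b+1)+1\big)e^{-R^2/3}\Big).$$
This is at most $\xi/4$ when $R$ is a large constant times $b+1/\xi$. Subtract the same expression evaluated at $-u$, and round $\mu$ to inverse polynomial precision. ∎
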